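# A Simple Proof of the Oracle Property and Sample Complexity for Robust One-bit Compressed Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short, self-contained proof of the guarantees of Zhu & Gu (2015) for one-bit compressed sensing with a nonconvex penalty. Their oracle property for strong signals and their error bound for general signals become two substitutions into one elementary inequality. The proof needs no strong convexity, no auxiliary optimization problem and no outside concentration theorem. It also shows that the oracle property holds without the ridge term. One correction is unavoidable: for a strong $s$-sparse signal in dimension $d$ and $n$ measurements, the rate $\sqrt{s/n}$ at confidence $1-1/d$ must read $\sqrt{(s+\log d)/n}$. We show that the printed rate is false when $2\le s\ll\log d$, and we prove the printed bounds in all other cases.

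## 1. Introduction

Compressed sensing (Donoho, 2006) reconstructs a sparse vector from a small number of linear measurements. Its one-bit version (Boufounos & Baraniuk, 2008) keeps only the signs

$$y_i=\operatorname{sign}(\langle \mathbf u_i,\mathbf x^*\rangle),\qquad i=1,\dots,n,$$

some of which may be corrupted. Signs carry no information about scale, so $\mathbf x^*$ is taken to be a unit vector. One wants to approximate it and to identify its support.

Zhu & Gu (2015) address both tasks by minimizing a linear loss, a nonconvex penalty and an optional ridge term over the unit ball. Their Theorem 4.3 says that, for strong signals, the solution equals the oracle estimator, which knows the true support. Their Theorem 4.5 bounds the error of every local minimizer for general signals. They obtain the two results by different mechanisms. The first uses a ridge term large enough to make the objective strongly convex, along with an auxiliary ridge-regularized oracle problem. The second uses the curvature of the ball.

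We show that the second mechanism is enough for both. The ball is equally curved at every unit vector, so a local minimizer can be compared with the random oracle estimator as easily as with $\mathbf x^*$. For the oracle estimator, the resulting error bound is zero. Our contributions are:

- We derive both theorems from one deterministic inequality (Lemma 4.1) and one tail bound (Lemma 4.2), each proved from scratch in a few lines.
- We weaken the hypotheses of the oracle property. The ridge term may vanish, the objective may be nonconvex, and the regularization parameter may be smaller.
- We identify the one regime in which the printed error bounds fail, and give the correct order of the error there.

Section 2 discusses earlier work and Section 3 defines the estimator. Section 4 contains the proof, Section 5 justifies the correction, and Section 6 concludes.

## 2. Related Work

The noise model and the linear loss are due to Plan & Vershynin (2013). So are two facts that we use and reprove: the formula for the mean of $y_i\mathbf u_i$, and the curvature inequality for the ball, which reappears as Lemma 4.4 of Zhu & Gu (2015). Zhang et al. (2014) obtained the rate $\sqrt{s\log d/n}$ for the $\ell_1$ penalty. Shen (2020) gave a concise proof of that rate for hard thresholding. These results do not cover local minimizers of a nonconvex penalty.

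For such penalties, the method of testing first-order optimality against a target and offsetting concavity by curvature appears in Wang et al. (2014) and Loh & Wainwright (2015). We use this method, together with the usual choice of subgradient off the support (Wainwright, 2009). Oracle properties usually take a further argument. Loh & Wainwright (2017) construct a primal-dual witness. In a related nonlinear model, Takbiri (2026) first bounds the error and then excludes false coordinates.

The closest work is Zhu & Gu (2015) itself, and we know of no later proof of its theorems. Its proceedings version defers both proofs to a longer version, which we have not seen, so our comparison is with the lemmas and the route described in the proceedings. What we add is the observation that one inequality, with its target and scale left free, already contains the oracle property.

Huang & Yan (2018) studied algorithms for the same program and observed that its global solutions do not depend on a sufficiently small ridge term. They did not prove statistical guarantees. Finally, the Gaussian averaging step in Lemma 4.2 is a known device; see Hsu et al. (2012).

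## 3. The Estimator

### 3.1. Background

Let $d\ge2$, and let $\mathbf x^*\in\mathbb R^d$ be a unit vector with support $S$ of size $s$. We observe independent pairs $(\mathbf u_i,y_i)$ with $\mathbf u_i\sim N(\mathbf 0,\mathbf I_d)$, $y_i\in\{-1,1\}$ and

$$\mathbb E[y_i\mid \mathbf u_i]=\theta(\langle \mathbf u_i,\mathbf x^*\rangle),\qquad \gamma:=\mathbb E[\theta(\xi)\xi]>0,\quad \xi\sim N(0,1).$$

Put $\mathbf v=\frac1n\sum_i y_i\mathbf u_i$. The component of $\mathbf u_i$ orthogonal to $\mathbf x^*$ is centered and independent of $\langle \mathbf u_i,\mathbf x^*\rangle$, so

$$\mathbb E[y_i\mathbf u_i]=\mathbb E[\theta(\langle \mathbf u_i,\mathbf x^*\rangle)\mathbf u_i]=\gamma\mathbf x^*.\tag{3.1}$$

Throughout, $\|\cdot\|$ is the Euclidean norm, and $\mathbf a_T$ is the vector $\mathbf a$ with its entries outside $T$ set to zero.

### 3.2. Nonconvex Penalty Functions

The penalty is $g(x)=\lambda|x|+h(x)$, with $\lambda>0$ and $h$ differentiable. We use these parts of the standing conditions of Zhu & Gu, writing $\zeta\ge0$ for their $\zeta_-$.

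- **C1.** $g'(x)=0$ whenever $|x|\ge\nu$, where $\nu>0$.
- **C2.** $(h'(z)-h'(x))(z-x)\ge-\zeta(z-x)^2$ for all $x,z$.
- **C3.** $h'(0)=0$.
- **C4.** $|h'(x)|\le\lambda$ for all $x$.

Examples are SCAD (Fan & Li, 2001) and MCP (Zhang, 2010). For MCP with parameter $b$, one has $\zeta=1/b$ and $\nu=b\lambda$. Let $s_1$ be the number of *strong* entries, meaning those with $|x_j^*|\ge\nu$, and let $s_2=s-s_1$.

Theorem 4.5 of Zhu & Gu refers to C1 only through $\nu$. We allow $\nu=\infty$, which makes C1 void. Their Theorem 4.3 does not repeat the standing condition C3, but needs it: C1 and C2 alone permit $g=0$ on $[0,\infty)$, which leaves positive entries unpenalized.

### 3.3. The Penalized and Oracle Estimators

The estimator $\widehat{\mathbf x}$ is any local minimizer, over $\|\mathbf x\|\le1$, of

$$F(\mathbf x)=-\langle \mathbf v,\mathbf x\rangle+\sum_{j=1}^d g(x_j)+\frac\tau2\|\mathbf x\|^2,\qquad\tau\ge0.$$

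One exists by compactness. The oracle estimator minimizes $-\langle\mathbf v,\mathbf x\rangle$ over the vectors of the ball supported in $S$. Almost surely $\mathbf v_S\neq\mathbf 0$, and then Cauchy–Schwarz gives

$$\widehat{\mathbf x}_O=\mathbf v_S/\|\mathbf v_S\|.$$

## 4. Main Results

We first record the two claims of Zhu & Gu. In each, $C$ is a universal constant and the confidence is $1-1/d$.

**(A)** (Their Theorem 4.3.) Suppose that $\lambda=C\sqrt{\log d/n}+|\gamma-\tau|$, that $\zeta<\tau\le\|\mathbf v_S\|$, and that

$$\min_{j\in S}|x_j^*|\ge\nu+\|\widehat{\mathbf x}_O-\mathbf x^*\|.\tag{4.1}$$

Then $\widehat{\mathbf x}=\widehat{\mathbf x}_O$ and

$$\|\widehat{\mathbf x}-\mathbf x^*\|\le\frac C\gamma\sqrt{\frac sn}.\tag{4.2}$$

**(B)** (Their Theorem 4.5.) If $\tau=0$, $\lambda=C\sqrt{\log d/n}$ and $\zeta<\gamma/2$, then every local minimizer satisfies

$$\|\widehat{\mathbf x}-\mathbf x^*\|\le\frac{2C}{\gamma-2\zeta}\sqrt{\frac{s_1}n}+\frac{6C}{\gamma-2\zeta}\sqrt{\frac{s_2\log d}n}.\tag{4.3}$$

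We prove the identity $\widehat{\mathbf x}=\widehat{\mathbf x}_O$ for all $s$ and $d$. We prove both error bounds as printed, except when $s_2=0$ and $2\le s<\log d$. In that range we prove them with $s+\log d$ in place of $s$, and Section 5 shows that no universal constant makes the printed versions true.

### 4.1. Oracle Property and Sample Complexity for Strong Signals

Two lemmas carry the argument. The first is deterministic. For a vector $\mathbf z$ with support $S$, let $g'(\mathbf z)$ be the vector with entries $g'(z_j)$ on $S$ and zeros elsewhere.

**Lemma 4.1.** *Assume C2, C3 and $\|\mathbf v_{S^c}\|_\infty\le\lambda$. For every local minimizer $\widehat{\mathbf x}$, every unit vector $\mathbf z$ with support $S$, and every $r\ge\tau$,*

$$(r+\tau-2\zeta)\,\|\mathbf z-\widehat{\mathbf x}\|\le2\,\|r\mathbf z-\mathbf v_S+g'(\mathbf z)\|.\tag{4.4}$$

*Proof.* Put $\mathbf e=\mathbf z-\widehat{\mathbf x}$. The segment from $\widehat{\mathbf x}$ to $\mathbf z$ lies in the ball, so the one-sided derivative of $F$ at $\widehat{\mathbf x}$ along $\mathbf e$ is nonnegative. Since $|\cdot|$ is convex, this gives

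$$0\le\langle\tau\widehat{\mathbf x}-\mathbf v,\mathbf e\rangle+\sum_j\Big[h'(\widehat x_j)e_j+\lambda(|z_j|-|\widehat x_j|)\Big].$$

By C2, $h'(\widehat x_j)e_j\le h'(z_j)e_j+\zeta e_j^2$. For $j\in S$, the term $\lambda(|z_j|-|\widehat x_j|)$ is at most $\lambda\operatorname{sign}(z_j)e_j$. For $j\notin S$, it equals $-\lambda|e_j|\le v_je_j$, and $h'(z_j)=0$ by C3. Hence

$$-\zeta\|\mathbf e\|^2\le\langle\tau\widehat{\mathbf x}-\mathbf v_S+g'(\mathbf z),\mathbf e\rangle.\tag{4.5}$$

Next, $2\langle\mathbf z,\mathbf e\rangle=\|\mathbf e\|^2+1-\|\widehat{\mathbf x}\|^2\ge\|\mathbf e\|^2$, so

$$\frac{r+\tau}2\|\mathbf e\|^2\le(r-\tau)\langle\mathbf z,\mathbf e\rangle+\tau\|\mathbf e\|^2=\langle r\mathbf z-\tau\widehat{\mathbf x},\mathbf e\rangle.\tag{4.6}$$

Add (4.5) and (4.6), and apply Cauchy–Schwarz. □

The second lemma controls the noise $\mathbf w=\mathbf v-\gamma\mathbf x^*$.

**Lemma 4.2.** *For every fixed $T\subseteq\{1,\dots,d\}$ and $t>0$,*

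$$\mathbb P\big(n\|\mathbf w_T\|^2>3|T|+8t\big)\le e^{-t}.$$

*Proof.* Fix $\mathbf a\in\mathbb R^d$ and let $X=y_1\langle\mathbf a,\mathbf u_1\rangle$. Jensen's inequality, the AM–GM inequality and the evenness of $\cosh$ give

$$\mathbb Ee^{X-\mathbb EX}\le\mathbb Ee^{X}\,\mathbb Ee^{-X}\le(\mathbb E\cosh X)^2=(\mathbb E\cosh\langle\mathbf a,\mathbf u_1\rangle)^2=e^{\|\mathbf a\|^2}.$$

By (3.1) and independence, $\mathbb Ee^{\sqrt n\langle\mathbf a,\mathbf w\rangle}\le e^{\|\mathbf a\|^2}$. Now average over $\mathbf a=\mathbf Z/2$, where $\mathbf Z$ is an independent standard Gaussian vector on the coordinates in $T$:

$$\mathbb Ee^{n\|\mathbf w_T\|^2/8}=\mathbb Ee^{\sqrt n\langle\mathbf Z,\mathbf w\rangle/2}\le\mathbb Ee^{\|\mathbf Z\|^2/4}=2^{|T|/2}\le e^{3|T|/8}.$$

Markov's inequality finishes the proof. □

From now on, fix $t>0$ and set

$$\delta=\sqrt{\frac{3s+8t}n},\qquad p=1-\frac{d-1}{d^2}-e^{-t}.$$

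The choice $t=2\log d$ gives $p=1-1/d$. Apply Lemma 4.2 to $S$ with parameter $t$, and to each singleton outside $S$ with parameter $2\log d$. Since $3+16\log d\le25\log d$, a union bound shows that, for $\lambda\ge5\sqrt{\log d/n}$,

$$\|\mathbf v_{S^c}\|_\infty\le\lambda\quad\text{and}\quad\|\mathbf v_S-\gamma\mathbf x^*\|\le\delta\tag{4.7}$$

hold together with probability at least $p$.

**Theorem 4.3.** *Assume C1–C3 and $\lambda\ge5\sqrt{\log d/n}$. With probability at least $p$, the following holds. If (4.1) is satisfied, $\tau\le\|\mathbf v_S\|$ and $2\zeta<\tau+\|\mathbf v_S\|$, then*

1. *$\widehat{\mathbf x}_O$ is the only local minimizer, and its support is $S$;*
2. *$\|\widehat{\mathbf x}_O-\mathbf x^*\|\le2\delta/\gamma$.*

*Proof.* Assume (4.7), and take $\mathbf z=\widehat{\mathbf x}_O$ and $r=\|\mathbf v_S\|$. By (4.1), $|z_j|\ge\nu$ on $S$. So $\mathbf z$ has support $S$, and $g'(\mathbf z)=\mathbf 0$ by C1. Since $r\mathbf z=\mathbf v_S$, the right side of (4.4) is zero, and therefore $\widehat{\mathbf x}=\mathbf z$. Finally,

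$$\gamma\|\mathbf z-\mathbf x^*\|\le|\gamma-r|+\|\mathbf v_S-\gamma\mathbf x^*\|\le2\|\mathbf v_S-\gamma\mathbf x^*\|\le2\delta.\qquad\square$$

For $C\ge5$, the hypotheses of (A) imply those of Theorem 4.3. Taking $t=2\log d$ gives the oracle identity with probability at least $1-1/d$. If $s\ge\log d$, then also $\delta\le\sqrt{19s/n}$, so all of (A) holds with $C=9$.

The theorem allows $\tau=0$ as soon as $\zeta<\|\mathbf v_S\|/2$. Thus the ridge term, which Zhu & Gu regard as essential for the oracle property, can be dropped. The summand $|\gamma-\tau|$ in $\lambda$ is also unnecessary.

For any $s$, a constant $t$ gives error $\epsilon$ from $O(s/(\gamma^2\epsilon^2))$ measurements. As in the original, this is conditional on the hypotheses, and Shen (2020) points out that meeting them takes on the order of $s\log d$ measurements.

### 4.2. Sample Complexity for General Signals

A second substitution into Lemma 4.1 handles signals with no magnitude assumption.

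**Theorem 4.4.** *Assume C1–C4, $\tau=0$, $\zeta<\gamma/2$ and $\lambda=C\sqrt{\log d/n}$ with $C\ge5$. With probability at least $p$, every local minimizer satisfies*

$$\|\widehat{\mathbf x}-\mathbf x^*\|\le\frac{2\delta+4\lambda\sqrt{s_2}}{\gamma-2\zeta}.\tag{4.8}$$

*In particular, if $s_2\ge1$ or $s\ge\log d$, then (4.3) holds with probability at least $1-1/d$.*

*Proof.* Assume (4.7), and take $\mathbf z=\mathbf x^*$ and $r=\gamma$. By C1 and C4, $g'(\mathbf x^*)$ has at most $s_2$ nonzero entries, each of magnitude at most $2\lambda$. So (4.4) gives (4.8).

Now let $t=2\log d$. In either of the two stated cases, $3s+16\log d\le25(s_1+s_2\log d)$. Hence $\delta\le C\sqrt{s_1/n}+\lambda\sqrt{s_2}$, and (4.8) implies (4.3). □

## 5. Necessity of the Correction

Theorems 4.3 and 4.4 do not depend on this section. Here we examine the remaining case of the printed bounds, in which $s_2=0$ and $s<\log d$.

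**Proposition 5.1.** *Fix $2\le s\le d$ and $K>0$. Take noiseless measurements, so that $\gamma=\sqrt{2/\pi}$, and let $x_j^*=1/\sqrt s$ for $j\le s$. For each $n$, take any $\tau\ge0$ and any penalty satisfying C1, with $\nu\to0$ as $n\to\infty$. Then, for $\xi\sim N(0,1)$,*

$$\limsup_{n\to\infty}\ \mathbb P\big(\text{some local minimizer has }\|\widehat{\mathbf x}-\mathbf x^*\|\le K/\sqrt n\big)\le\mathbb P(|\xi|\le K).$$

*Proof.* For large $n$, such a minimizer has $\widehat x_j>\nu$ on $S$. Small rotations of $\widehat{\mathbf x}_S$ within the coordinates in $S$ then preserve feasibility and change only the linear term of $F$. Local minimality forces $\mathbf v_S=c\,\widehat{\mathbf x}_S$ for some scalar $c$, with

$$|c|\le c_n:=\frac{\|\mathbf v_S\|}{1-K/\sqrt n}.$$

The unit vector $\mathbf a=(1,-1,0,\dots,0)/\sqrt2$ is supported in $S$ and orthogonal to $\mathbf x^*$, so

$$\sqrt n\,|\langle\mathbf a,\mathbf v\rangle|=\sqrt n\,|c|\,|\langle\mathbf a,\widehat{\mathbf x}-\mathbf x^*\rangle|\le c_nK.$$

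By Lemma 4.2, $c_n\to\gamma<1$ in probability. The variables $\langle\mathbf a,\mathbf u_i\rangle$ are independent of the signs $y_i$, so $\sqrt n\langle\mathbf a,\mathbf v\rangle$ is exactly standard Gaussian. The claim follows. □

Apply the proposition to MCP with $\zeta=\gamma/4$. For (A) take $\tau=\gamma-n^{-1/4}$, and for (B) take $\tau=0$, each with its prescribed $\lambda$. Then $\nu=\lambda/\zeta\to0$, so $s_2=0$ for large $n$. Since $\|\mathbf v_S-\gamma\mathbf x^*\|=O_P(n^{-1/2})$, the random hypotheses of (A) hold with probability tending to one. Either printed bound would therefore imply

$$\mathbb P\big(|\xi|>4C\sqrt s/\gamma\big)\le1/d.$$

This is false for $s=2$ and large $d$, whatever the value of $C$. More generally, confidence $1-1/d$ forces $K$ to be at least of order $\sqrt{\log d}$. So $\sqrt{(s+\log d)/n}$ is the correct order throughout $2\le s<\log d$.

**Remark 5.2.** In the degenerate case $s=s_1=1$, the printed bounds hold because the error is zero on the event (4.7) with $t=2\log d$. For (A), we have $\widehat{\mathbf x}_O=\pm\mathbf x^*$, and (4.1) excludes the minus sign.

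For (B), assume by symmetry that $x_1^*=1$. Then $h'(1)=-\lambda$, so C2 and C3 give $\lambda\le\zeta$. As $\delta\le\lambda$, we get $v_1\ge\gamma-\lambda>\zeta$. A local minimizer satisfies

$$v_j=\mu\widehat x_j+\lambda\sigma_j+h'(\widehat x_j),$$

where $\sigma_j$ is a subgradient of $|\cdot|$ at $\widehat x_j$, and $\mu\ge0$ vanishes if $\|\widehat{\mathbf x}\|<1$. Since $v_1>0$, C4 gives $\widehat x_1\ge0$. If $\widehat{\mathbf x}\ne\mathbf x^*$, then either $\mu=0$, or some $j>1$ has $\widehat x_j\neq0$ and $\lambda\ge|v_j|\ge\lambda+(\mu-\zeta)|\widehat x_j|$. In both cases $\mu\le\zeta$. Then C2 yields $v_1\le\zeta\widehat x_1+\zeta(1-\widehat x_1)=\zeta$, a contradiction.

## 6. Conclusions

We proved both guarantees of Zhu & Gu from the single inequality (4.4). Substituting the true signal gives the error bound for general signals. Substituting the oracle estimator gives the oracle property, with or without a ridge term. The printed bounds change only by a confidence term for very sparse strong signals, and that term cannot be removed.
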